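\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Noiseless Bilinear Recovery With a Finite-Alphabet Factor:\\ Polynomial Time at the Information-Theoretic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of two matrices $U$ and $V$ from part of the entries of $UV^\top$. The $N\times r$ factor $U$ has i.i.d.\ zero-mean entries from a finite integer alphabet, the $M\times r$ factor $V$ is Bernoulli--Gaussian with density $\rho$, and $r/N\to\beta\in(0,\infty)$. Entries may be lost to random selection, clipping or rectification, or replaced by continuous random outliers at unknown positions. A fraction $q$ remains clean, and is observed with error at most $2^{-CN^2\log N}$. For $\rho\beta<q$ we give a polynomial-time algorithm that recovers the product and, if $\rho<1$, both factors. For $\rho\beta>q$, no estimator recovers $V$ even when $U$ is known. The algorithm needs only $M=O(\log N)$ columns, with the optimal constant under random selection when $\rho,q\le1/2$. For Gaussian $V$, it completes the product from $(1+\eta)Mr$ entries for any fixed $\eta>0$, whereas an unstructured rank-$r$ matrix requires $r(N+M-r)$. By contrast, for binary $U$ and $M=O(N)$, we prove that polynomials of degree $cN$ in the full noiseless product cannot estimate a basic fourth-order invariant of $U$. The algorithm uses lattice reduction to turn each column into a subspace, and then intersects these subspaces.
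\end{abstract}

\section{Introduction}
\subsection{Background and related work}
Generalized bilinear recovery starts from a product
\begin{equation}\label{eq:model}
Z=UV^\top,\qquad U\in\R^{N\times r},\quad V\in\R^{M\times r},
\end{equation}
whose entries are seen through a memoryless channel. The task is to recover $Z$ and, if possible, its factors. Following BiG-AMP \cite{parker}, Akrout, Housseini, Bellili and Mezghani \cite{akrout} proposed BiG-VAMP with two aims: to let $r$ grow in proportion to $N$, and to exploit discrete priors. Their experiments pair a binary $U$ with a Bernoulli--Gaussian $V$ for dictionary learning, and with a Gaussian $V$ for matrix completion. Their state evolution is heuristic, and it leaves the underlying question open. Can an efficient algorithm provably profit from a finite alphabet when $r$ is proportional to $N$, and by how much?

Most of the evidence points to hardness. The replica analysis of \cite{kabashima} predicts a gap between identifiability and tractability in dictionary learning, although that analysis was later found not to be exact \cite{maillard}. For the noisy symmetric model, Semerjian \cite{semerjian} conjectured that bounded-degree estimators gain nothing from a non-Gaussian prior. Barbier \emph{et al.}\ \cite{barbier} argued that the phase in which a discrete prior helps is algorithmically hard. General methods for exact binary factorization take time exponential in $r$ \cite{slawski}, or require $N$ of order $r^2$ \cite{kueng,coron}. The same quadratic barrier appears in independent component analysis \cite{auddy}.

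Provable dictionary learning exploits sparsity instead. Early algorithms allow up to about $\sqrt N$ nonzero coefficients per column \cite{spielman,arora}. Later ones reach almost linear sparsity, or a limited linear sparsity, with polynomially many columns \cite{barak,ma,sun,novikov}. These methods apply to real dictionaries, and several tolerate noise. To our knowledge, none recovers the factors at linear sparsity from $M=O(N)$ columns. Even for known $U$, message passing with an i.i.d.\ matrix stops short of the information-theoretic limit \cite{wu}, which it reaches with spatially coupled matrices \cite{krzakala,donoho}.

Lattice reduction \cite{lll} is known to cross some barriers of this kind when the data are very precise \cite{frieze,gamarnik,zadik,diakonikolas}. In those works, one planted discrete vector becomes an exceptionally short lattice vector. Here $U$ has $r$ columns of comparable length. For this situation, the orthogonal lattice method of Nguyen and Stern \cite{nguyen} finds the span of the columns in polynomial time, but separating the columns is the expensive step \cite{coron}.

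\subsection{Contributions}
We answer the question in the noiseless limit. Let $U$ have i.i.d.\ zero-mean entries from a finite integer alphabet, let $V$ be Bernoulli--Gaussian with density $\rho$, and let $r/N\to\beta$. Let $q$ be the fraction of entries that are neither erased nor replaced by continuous random outliers.
\begin{enumerate}
\item \emph{A sharp threshold.} If $\rho\beta<q$, a polynomial-time algorithm recovers $Z$, and both factors when $\rho<1$ (Theorem~\ref{thm:main}). If $\rho\beta>q$, then $V$ cannot be recovered even when $U$ is known (Theorem~\ref{thm:converse}). Thus not knowing $U$ costs nothing in sampling rate. The dictionary may be overcomplete by any constant factor.
\item \emph{Logarithmically many columns.} Only $O(\log N)$ columns are needed. Under random selection, our constant is optimal when $\rho,q\le1/2$, and also when $\rho=1$.
\item \emph{Arbitrary integer dictionaries.} For fully observed data with continuous coefficients, $U$ and the supports need not be random. It suffices that the union of any two supports indexes independent columns, and that each column is an intersection of supports (Theorem~\ref{thm:worst}).
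\item \emph{A separation from polynomial estimators.} For binary $U$ and $M=O(N)$, polynomials of degree $cN$ fail to estimate a fourth-order invariant that the algorithm computes exactly when $\rho<1$ (Theorem~\ref{thm:ld}).
\end{enumerate}

There are two limitations. The algorithm uses $O(N^2\log N)$ accurate bits per entry, so it says nothing about constant signal-to-noise ratios and does not contradict \cite{semerjian,barbier}. Also, for $\rho=1$ it finds $Z$ and the column space of $U$, but not the individual columns.

The lattice step is a real-valued version of \cite{nguyen}, analyzed as in \cite{frieze}. Reading a support from a subspace is the principle of \cite{metzner,feng}. Intersections of subspaces appear in the uniqueness theory of dictionary learning \cite{aharon,garfinkle} and in the algorithm of \cite{novikov}. The difficulty near the threshold is that our subspaces have dimension close to $N$, so pairwise intersections contain many spurious vectors. Proposition~\ref{prop:exact} shows that a bounded number of intersections removes all of them, even when the erasures depend on the data. Its proof adapts the list-decoding argument of Zyablov and Pinsker \cite{zyablov}.

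\subsection*{Notation}
We write $[N]=\{1,\dots,N\}$, and $e_i$ is the $i$th unit vector. The columns of $U$ are $u_1,\dots,u_r$. The $j$th row of $V$, written as a column vector, is $v_j$, and $S_j$ is its support. Thus column $j$ of $Z$ is $Uv_j$. The submatrix of $U$ with columns in $S$ is $U_S$, and $U_{\Omega,S}$ also restricts the rows to $\Omega$. The number of nonzero entries of $a$ is $\wt(a)$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. Running times are counted in bit operations, as a function of the input length.

\section{Background on integer relations}
We use the following property of the LLL algorithm \cite[Props.~1.12 and 1.26]{lll}. Given a rational basis of a lattice of rank $m$, it computes in polynomial time a basis $b_1,\dots,b_m$ such that, for any linearly independent lattice vectors $x_1,\dots,x_d$,
\begin{equation}\label{eq:lll}
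\|b_i\|\le2^{(m-1)/2}\max_{l\le d}\|x_l\|\qquad(i\le d).
\end{equation}
For integers $N\ge2$ and $B\ge1$, put
\[
Q=(2NB)^N,\qquad \sigma_0=(2NB)^{-6N^2}.
\]
Given $O\subseteq[N]$ and $y\in\Q^O$, the procedure \textsc{Span}$(y)$ reduces the lattice $\{(c,\,c^\top y/\sigma_0):c\in\ZZ^O\}$. It keeps the basis vectors of norm at most $Q$, pads their parts $c$ with zeros, and returns the orthogonal complement of these parts in $\Q^N$.

\begin{lemma}\label{lem:span}
Let $A$ be an integer matrix with $N$ rows and entries bounded by $B$ in absolute value. Let the entries of $v$ and of $o\in\R^N$ be jointly independent, with densities bounded by $B$. With probability at least $1-2^{-N}$, the following holds for all $\Omega\subseteq O\subseteq[N]$ and all $y\in\Q^O$. If $y$ is entrywise within $\sigma_0$ of $Av$ on $\Omega$, and of $o$ on $O\setminus\Omega$, then \textsc{Span}$(y)$ returns
\[
L=\spn(A)+\spn\{e_i:i\notin\Omega\}.
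\]
\end{lemma}

\begin{proof}
Take $c',c''\in\ZZ^N$ of norm at most $Q$ with $(A^\top c',c'')\ne0$. The variable $c'^\top Av+c''^\top o$ has a nonzero integer coefficient, so its density is at most $B$. By a union bound, except with probability
\[
(3Q)^{2N}\cdot4NBQ\sigma_0\le Q^{3N+2-6N}\le2^{-N},
\]
all these variables exceed $2NQ\sigma_0$ in absolute value. We work on this event.

Consider a lattice vector of norm at most $Q$, and split its part $c$ into $c'$ on $\Omega$ and $c''$ on $O\setminus\Omega$. Then
\[
|c'^\top Av+c''^\top o|\le|c^\top y|+\sigma_0\|c\|_1\le2NQ\sigma_0 .
\]
Hence $A^\top c'=0$ and $c''=0$, which means that $c\in L^\perp$.

Conversely, let $d=\dim L^\perp$. By Cramer's rule, $L^\perp$ has a basis of integer vectors whose nonzero entries are, up to sign, minors of $A$ of order less than $N$. By Hadamard's inequality, their $\ell_1$ norms are at most $(NB)^N$. Each satisfies $|c^\top y|\le\sigma_0\|c\|_1$, and so gives a lattice vector of norm at most $\sqrt2(NB)^N$. By \eqref{eq:lll}, the first $d$ reduced vectors have norm at most $Q$. The retained vectors therefore span $L^\perp$.
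\end{proof}

\section{The span intersection algorithm}
\subsection{Observation model}
All distributions and parameters below are fixed as $N\to\infty$.
\begin{itemize}
\item[(A1)] The entries of $U$ are i.i.d.\ on a finite set of integers, with mean zero and variance $\sigma_u^2>0$. Independently, the entries of $V$ are i.i.d.\ with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho\le1$. Moreover, $r/N\to\beta\in(0,\infty)$ and $M\le N^{O(1)}$.
\item[(A2)] Independently given $Z$, entry $(i,j)$ is retained with probability $p(z_{ij}/\sqrt r)$ and is otherwise marked as erased. The function $p:\R\to[0,1]$ is continuous almost everywhere. With probability $\varepsilon$, a retained entry is replaced by an independent outlier drawn from a bounded density. Outliers are not marked.
\item[(A3)] The algorithm receives each retained value as a rational number, with an arbitrary error of size at most $\sigma_0$. The integer $B$ defining $\sigma_0$ bounds both the absolute values in the alphabet and the outlier density.
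\end{itemize}
A constant $p$ gives random selection. The indicators of $(0,\infty)$ and of a bounded interval give rectification and clipping, respectively. A retained entry that is not an outlier is called \emph{clean}, and $\Omega_j$ is the set of clean positions in column $j$. The limiting fraction of clean entries is
\[
q=(1-\varepsilon)\,\E\,p(\sigma_u\sqrt\rho\,g),\qquad g\sim\mathcal N(0,1).
\]
We assume $q>0$ and exclude the case $\rho=q=1$. Define
\begin{equation}\label{eq:Mstar}
M_*=\begin{cases}
\dfrac{2\ln N}{-\ln\big(1-\rho\min\{q,1-\rho\}\big)},&\rho<1,\\[3mm]
\dfrac{\ln N}{-\ln(1-q)},&\rho=1.
\end{cases}
\end{equation}

\subsection{The algorithm and its guarantees}
Algorithm~\ref{alg} treats an erasure or an outlier in row $i$ as a use of the extra dictionary element $e_i$. It maintains a list $\mathcal D$ of known elements. A subspace $K$ is called \emph{open} if it contains fewer than $\dim K$ members of $\mathcal D$.

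\begin{algorithm}[ht]
\caption{Span intersection}\label{alg}
\begin{algorithmic}[1]
\Require Observed columns $y_1,\dots,y_M$; integers $B$, $t$ and $M_0\le M$
\Statex \emph{I. Lattice step}
\State $L_j\gets\textsc{Span}(y_j)$ for all $j\le M$
\Statex \emph{II. Intersection step}
\If{$\rho=1$}
 \State $\widehat U\gets$ a basis of $\bigcap_{j\le M_0}L_j$
\Else
 \State $\mathcal D\gets\{e_1,\dots,e_N\}$
 \ForAll{$T\subseteq[M_0]$ with $|T|=t$}
  \While{$\bigcap_{j\in T}L_j$ is open}
   \State $K\gets\bigcap_{j\in T}L_j$
   \State For $j=1,\dots,M_0$ in turn, replace $K$ by $K\cap L_j$ if the latter is open
   \State If $\dim K\ne1$, report failure; otherwise add a primitive integer generator of $K$ to $\mathcal D$
  \EndWhile
 \EndFor
 \State $\widehat U\gets$ the matrix of the added vectors
\EndIf
\Statex \emph{III. Decoding step}
\State For each $j$, fit $y_j$ on $\{i:e_i\notin L_j\}$ by least squares, using the columns of $\widehat U$ that lie in $L_j$
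\State \Return $\widehat U$, the fitted coefficients $\widehat V$, and $\widehat Z=\widehat U\widehat V^\top$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $\rho\beta<q$. Fix $\eta>0$, and suppose that $M\ge M_0=\lceil(1+\eta)M_*\rceil$. For a suitable constant $t$, Algorithm~\ref{alg} runs in polynomial time and w.h.p.\ has the following properties, where $\sigma_1=(2NB)^{-5N^2}$.
\begin{enumerate}
\item[(a)] It identifies all clean entries, and $\widehat Z$ is entrywise within $\sigma_1$ of $Z$.
\item[(b)] If $\rho<1$, then $\widehat U=UP$ for an invertible scaled permutation matrix $P$, and $\widehat V$ is entrywise within $\sigma_1$ of $VP^{-\top}$.
\end{enumerate}
\end{theorem}

For the alphabet $\{\pm1\}$, the matrix $P$ is a signed permutation. The exponent of the running time does not depend on the model parameters, but our constant $t$ is far too large for practical use.

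\begin{theorem}\label{thm:converse}
Assume (A1) and (A2), with exact observations.
\begin{enumerate}
\item[(a)] Let $\rho\beta>q$. There is $c>0$ such that, for large $N$, every estimator satisfies $\E\|\widehat V-V\|_F^2\ge cMr$, even if it is given $U$. If $q<1$, then also $\E\|\widehat Z-Z\|_F^2\ge cNMr$.
\item[(b)] Let $p$ be constant and $M\le(1-\eta)M_*$ for a fixed $\eta>0$. If $\rho,q\le1/2$, every estimator fails w.h.p.\ to find the columns of $U$ up to order and scale. If $\rho=1$, every estimator fails w.h.p.\ to find $Z$ entrywise within $1$.
\end{enumerate}
\end{theorem}

High precision is unavoidable when $M=O(\log N)$. The $NM$ observations must then carry the $\Theta(Nr)$ bits of $U$, which requires $\Omega(N/\log N)$ bits per entry.

\section{Performance analysis}
\subsection{The intersection step}
Consider a family of vectors $(a_k)$, called atoms, and subspaces $L_j=\spn\{a_k:k\in\bar S_j\}$. Suppose that $\mathcal D$ initially consists of some of the atoms. We need three conditions.
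\begin{itemize}
\item[(C1)] For all $j$ and $k$, the atoms indexed by $\bar S_j\cup\{k\}$ are linearly independent.
\item[(C2)] If $|T|\ge t$, then $\bigcap_{j\in T}L_j=\spn\{a_k:k\in\bigcap_{j\in T}\bar S_j\}$.
\item[(C3)] For each atom $a_k$ not initially listed, at least $t$ of the sets $\bar S_1,\dots,\bar S_{M_0}$ contain $k$. The intersection of all those that contain $k$ is $\{k\}$.
\end{itemize}

\begin{lemma}\label{lem:peel}
Under (C1)--(C3), the loops in the intersection step add exactly the unlisted atoms to $\mathcal D$, up to scale.
\end{lemma}

\begin{proof}
By (C1), $a_k\in L_j$ if and only if $k\in\bar S_j$. Suppose that the list so far consists of distinct atoms. By (C2), an intersection of at least $t$ subspaces is then open exactly when it contains an unlisted atom.

At the end of a pass, $K$ therefore contains an unlisted atom $a_k$. This atom belonged to $K$ throughout the pass, so every $j$ with $k\in\bar S_j$ was accepted. By (C2) and (C3), $K=\spn\{a_k\}$. Finally, each unlisted atom lies in the intersection for some $t$-element set $T$, and the loop for that $T$ does not end before the atom is listed.
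\end{proof}

Every subspace used is the kernel of a matrix of relation vectors from the lattice step, so each test takes polynomial time. Each set $T$ causes at most $N$ passes. The total time is thus $\binom{M_0}{t}$ times a fixed polynomial.

This already gives a result for arbitrary integer dictionaries. Its hypotheses are of the kind used to prove uniqueness in \cite{garfinkle}, but one sample per support suffices.

\begin{theorem}\label{thm:worst}
Let $U$ be any integer matrix with $N\ge2$ rows and entries bounded by $B$ in absolute value. Fix supports $S_1,\dots,S_M$ such that every $U_{S_j\cup S_l}$ has full column rank, and every singleton $\{k\}$ is the intersection of a nonempty family of supports. Let the nonzero entries of $V$ be independent, with densities bounded by $B$. Given $Z$ entrywise within $\sigma_0$, a polynomial-time algorithm finds the columns of $U$, up to order and scale, with probability at least $1-M2^{-N}$.
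\end{theorem}

\begin{proof}
Lemma~\ref{lem:span} gives $L_j=\spn(U_{S_j})$ for all $j$. Run the loops with $t=1$, $M_0=M$ and an initially empty list. Conditions (C1) and (C3) follow from the hypotheses. For $I\subseteq S_j$, the rank assumption gives $\spn(U_I)\cap L_l=\spn(U_{I\cap S_l})$. Induction gives (C2), and Lemma~\ref{lem:peel} applies.
\end{proof}

For example, suppose that $U$ has full column rank $r\ge2$. Bernoulli supports with $M\rho(1-\rho)\ge3\ln r$ satisfy the hypotheses with probability at least $1-r^2e^{-M\rho(1-\rho)}\ge1-1/r$. When $M$ is proportional to $r$, it is therefore enough that a vanishing fraction of the entries of $V$ be zero.

\subsection{Extension to the generalized bilinear model}
We now take the atoms to be the columns of $[U,\,I_N]$. The set $\bar S_j$ indexes the vectors $u_k$ with $k\in S_j$ and the vectors $e_i$ with $i\notin\Omega_j$. Its size is about $(\rho\beta+1-q)N$, which can be arbitrarily close to $N$, so the argument for Theorem~\ref{thm:worst} no longer applies. We prove (C2) by reducing modulo a large constant prime. The prime is used only in the analysis.

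Let $\pi_0<1$ be the largest probability of a symbol of $U$. The first lemma describes the observation pattern.

\begin{lemma}\label{lem:pattern}
Assume (A1) and (A2). Fix integers $s,w\ge1$ and a prime $\ell>2B$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] Uniformly over $T\subseteq[M]$ with $1\le|T|\le s$,
\[
\Big|\bigcap_{j\in T}S_j\Big|=\big(\rho^{|T|}\beta+o(1)\big)N,\qquad
\Big|\bigcap_{j\in T}\Omega_j^c\Big|=\big((1-q)^{|T|}+o(1)\big)N.
\]
\item[(b)] For all $j,j'$ and all nonzero $a\in\F_\ell^r$ with $\wt(a)\le2w$, the vector $Ua\in\F_\ell^N$ has at least two nonzero entries in $\Omega_j\cap\Omega_{j'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claim about the supports follows from Hoeffding's inequality and a union bound. Gaussian tails and Bernstein's inequality show that, w.h.p.,
\[
\max_{j,k}|v_{jk}|\le\ln N,\qquad
\max_{j,j'}\big|v_j^\top v_{j'}/r-\rho\,\mathbf 1\{j=j'\}\big|\le N^{-1/3}.
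\]
Condition on such a $V$. The rows of $U$, together with their observation patterns, are then i.i.d.

Fix a row $i$ and a bounded number of distinct columns $j$, and condition on at most $2w$ entries of row $i$ of $U$. By the Lindeberg central limit theorem, the variables $z_{ij}/\sqrt r$ converge to independent $\mathcal N(0,\rho\sigma_u^2)$ variables. Since $p$ is bounded and continuous almost everywhere, the events $\{i\in\Omega_j\}$ are asymptotically independent, each with probability $q$. This holds along every sequence of such choices, and hence uniformly.

Thus a row belongs to $\bigcap_{j\in T}\Omega_j^c$ with probability $(1-q)^{|T|}+o(1)$. The symbols are distinct modulo $\ell$, so $(Ua)_i\ne0$ with probability at least $1-\pi_0$. A row therefore counts towards (b) with probability at least $(1-\pi_0)q^2-o(1)$. Hoeffding's inequality and a union bound over polynomially many choices finish the proof.
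\end{proof}

For $0<\delta<1$, say that $a\in\F_\ell^r$ \emph{explains} $x\in\F_\ell^N$ if
\[
\wt(a)+\wt(x-Ua)\le(1-\delta)N.
\]
Call $a$ \emph{light} if $\wt(a)\le w$. The next lemma shows that every $x$ has only a bounded number of explanations, up to light vectors.

\begin{lemma}\label{lem:list}
Assume (A1), fix $\delta\in(0,1)$, and put $h=\lceil3/\delta\rceil$. There are a constant prime $\ell>2B$ and a constant $w$ such that w.h.p.:
\begin{enumerate}
\item[(a)] every vector that explains $0$ is light;
\item[(b)] for every $x\in\F_\ell^N$, there is a subspace $R_x\subseteq\F_\ell^r$ of dimension less than $h$ such that every explanation of $x$ is the sum of an element of $R_x$ and a light vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $\ell>2B$ with $\ell^{\delta/2}\ge2^{3+\beta}$. An entry of $U$ is nonconstant modulo $\ell$, so
\[
\lambda=\max_{c\in\F_\ell\setminus\{0\}}\big|\E\exp(2\pi\mathrm i\,cu_{11}/\ell)\big|<1.
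\]
Choose $w\ge1$ with $\lambda^w\le\ell^{-h}$.

Call a tuple $(a_1,\dots,a_m)$ \emph{spread} if none of its nontrivial linear combinations is light. Suppose that the tuple is spread and $m\le h$. Every nontrivial Fourier coefficient of the law of $((Ua_1)_i,\dots,(Ua_m)_i)$ has modulus at most $\lambda^w$. By Fourier inversion, this vector takes each value with probability at most
\[
\ell^{-m}(1+\ell^m\lambda^w)\le2\ell^{-m}.
\]
There are at most $2^{N+r}\ell^{(1-\delta)N}$ pairs $(a,f)\in\F_\ell^r\times\F_\ell^N$ of total weight at most $(1-\delta)N$. The rows of $U$ are independent. Hence, for a fixed $x$ and large $N$, the probability that some spread $m$-tuple consists of explanations of $x$ is at most
\[
\big(2^{N+r}\ell^{(1-\delta)N}\big)^m(2\ell^{-m})^N
\le\big(2^{2N+r}\ell^{-\delta N}\big)^m\le\ell^{-\delta mN/2}.
\]
Taking $m=1$ and $x=0$ proves (a). Taking $m=h$ and summing over all $\ell^N$ vectors $x$ shows that, except with probability $\ell^{-N/2}$, no $x$ has a spread $h$-tuple of explanations.

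Let $R_x$ be the span of a maximal spread tuple of explanations of $x$. If $a$ explains $x$, appending it to this tuple produces a nontrivial light combination. The coefficient of $a$ in this combination is nonzero, and dividing by it proves (b).
\end{proof}

\begin{proposition}\label{prop:exact}
Assume (A1), (A2) and $\rho\beta<q$. There is a constant $t$ such that (C1) and (C2) hold w.h.p.
\end{proposition}

\begin{proof}
Put $\delta=(q-\rho\beta)/4$, and take $h,\ell,w$ from Lemma~\ref{lem:list}. Choose $s$ such that $(1-q)^s<\delta$ and, if $\rho<1$, also $\rho^s\beta<\delta$. Set $t=s\ell^h$. We work on the events of Lemmas~\ref{lem:pattern} and~\ref{lem:list}. For large $N$,
\begin{equation}\label{eq:size}
|S_j|+|\Omega_j^c|\le(1-3\delta)N\qquad\text{for all }j.
\end{equation}

To prove (C1), consider a relation $Ua+f=0$ over $\F_\ell$ among the atoms in $\bar S_j$ and one further atom. By \eqref{eq:size}, $a$ explains $0$, so it is light. Also, $Ua$ has at most one nonzero entry in $\Omega_j$. Lemma~\ref{lem:pattern}(b) gives $a=0$, and then $f=0$. Independence modulo $\ell$ implies independence over $\Q$.

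To prove (C2), fix $T$ with $|T|\ge t$ and consider the linear system
\begin{equation}\label{eq:system}
x=Ua_j+f_j,\qquad\supp a_j\subseteq S_j,\qquad\supp f_j\subseteq\Omega_j^c\qquad(j\in T).
\end{equation}
We claim that in every solution over $\F_\ell$, the pair $(a_j,f_j)$ does not depend on $j$.

By \eqref{eq:size}, each $a_j$ explains $x$. Since $|R_x|\le\ell^h$, there is a set $T'\subseteq T$ of size $s$ whose vectors $a_j$ differ from the same element of $R_x$ by light vectors. For $j,j'\in T'$, the difference $a_j-a_{j'}$ has weight at most $2w$, and its image under $U$ vanishes on $\Omega_j\cap\Omega_{j'}$. By Lemma~\ref{lem:pattern}(b), it is zero. Thus $(a_j,f_j)$ has a common value $(a,f)$ on $T'$, with
\[
\supp a\subseteq\bigcap_{j\in T'}S_j,\qquad\supp f\subseteq\bigcap_{j\in T'}\Omega_j^c.
\]
Now take any $j\in T$. Lemma~\ref{lem:pattern}(a) and the choice of $s$ give
\[
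\wt(a_j-a)\le|S_j|+\delta N,\qquad\wt(f_j-f)\le|\Omega_j^c|+\delta N.
\]
When $\rho=1$, the first bound holds because $S_j=[r]$. Since $U(a_j-a)=f-f_j$, inequality \eqref{eq:size} shows that $a_j-a$ explains $0$. It is therefore light. Its image vanishes on $\Omega_j\cap\Omega_{j'}$ for any $j'\in T'$, so Lemma~\ref{lem:pattern}(b) gives $a_j=a$, and then $f_j=f$. This proves the claim.

The solution space of \eqref{eq:system} over $\F_\ell$ thus has dimension $|\bigcap_{j\in T}\bar S_j|$. The system has integer coefficients, so its solution space over $\Q$ has at most this dimension. The combinations of common atoms already give that many independent rational solutions. They are therefore all the solutions, which is (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $U$ and the supports, and apply Lemma~\ref{lem:span} with $A=U_{S_j}$. That lemma is uniform over the observation patterns, so they may depend on $V$. With probability at least $1-M2^{-N}$, every $L_j$ is the span of the atoms in $\bar S_j$. Proposition~\ref{prop:exact} gives (C1) and (C2).

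W.h.p., every row of $U$ has squared norm $(\sigma_u^2+o(1))r$. Condition on such a $U$; the columns of the data are then independent. Given $S_j$, the variable $z_{ij}/\sqrt r$ is centered Gaussian with variance $r^{-1}\sum_{k\in S_j}u_{ik}^2$, which concentrates at $\rho\sigma_u^2$. Hence, uniformly in $i$ and $k$,
\[
\PP(k\in S_j,\ i\in\Omega_j\mid U)=\rho q+o(1).
\]

Let $\rho<1$. Condition (C3) can fail because some $u_k$ is never separated from another $u_{k'}$, is never separated from some $e_i$, or is used fewer than $t$ times. These events have total probability at most
\[
r^2\big(1-\rho(1-\rho)\big)^{M_0}+Nr\big(1-\rho q+o(1)\big)^{M_0}+r\,tM_0^t(1-\rho)^{M_0-t}.
\]
This tends to zero by \eqref{eq:Mstar}; for the last term, note that $(1-\rho)^{M_0}\le N^{-2}$. Lemma~\ref{lem:peel} gives $\widehat U=UP$.

Let $\rho=1$. The probability that some row has no clean entry in the first $M_0$ columns is at most $N(1-q+o(1))^{M_0}\to0$. By (C2), $\widehat U$ is then a basis of $\spn(U)$.

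In both cases, (C1) shows that the decoding step selects exactly the rows $\Omega_j$ and a basis of $\spn(U_{S_j})$. It also shows that $A=U_{\Omega_j,S_j}$ has full column rank. Since $\det(A^\top A)\ge1$ and $\|A\|\le NB$, the least singular value of $A$ is at least $(NB)^{-N}$. The least-squares error in the coordinates of $U$ thus has norm at most $(NB)^N\sqrt N\sigma_0$. Passing to an entry of $\widehat Z$, or to $\widehat V$ when $\rho<1$, multiplies this by at most $B\sqrt N$. The result is at most $\sigma_1$.

Finally, $\binom{M_0}{t}=(\log N)^{O(1)}$, so the running time is polynomial.
\end{proof}

\subsection{Converse}
\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) Fix a column. Reveal $U$, its support $S$, all other columns, and its outlier indicators and values, drawn in advance for all rows. The remaining unknown is $v\sim\mathcal N(0,I_{|S|})$.

To treat $V$, put $F=I_{|S|}$. To treat $Z$ when $q<1$, put $F=U_S/\sqrt N$. There are constants $\delta,\kappa>0$ such that w.h.p.\ $F$ has at least $(q+2\delta)N$ singular values above $\kappa$. In the second case this follows from the Marchenko--Pastur law, because $\min\{1,\rho\beta\}>q$. By Lemma~\ref{lem:pattern}, the clean set w.h.p.\ has size at most $(q+\delta)N$.

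The estimate of $Fv$ is given by one of $2^N$ functions, indexed by the retained set. Each is a function of $U_{\Omega,S}v$, where $\Omega$ is the corresponding clean set. Fix one of them with $|\Omega|\le(q+\delta)N$. Given $U_{\Omega,S}v$, the vector $Fv$ is Gaussian. By interlacing, its covariance has at least $\delta N$ eigenvalues above $\kappa^2$. For small $\tau$, its probability of lying within $\tau\sqrt N$ of a given point is therefore at most $(C\tau)^{\delta N}$, where $C=C(\delta,\kappa)$.

Choose a constant $\tau>0$ with $2^N(C\tau)^{\delta N}\to0$. A union bound shows that the squared error for $Fv$ is w.h.p.\ at least $\tau^2N$. Taking expectations and summing over the columns proves (a). Recording the side on which an entry was clipped would only replace $2^N$ by $3^N$.

(b) The patterns are now independent of $U$ and $V$. Let $\rho,q\le1/2$. Call $(i,k)$ \emph{hidden} if no column $j$ has both $i\in\Omega_j$ and $k\in S_j$. The data do not depend on $u_{ik}$ for such a pair. The number $X$ of hidden pairs satisfies
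\[
\E X=Nr(1-\rho q)^M\ge cN^{2\eta}.
\]
Pairs with no common index are hidden independently. Two pairs with one common index are both hidden with probability $(1-2\rho q+\rho q^2)^M$ or $(1-2\rho q+\rho^2q)^M$. Both are at most $(1-\tfrac32\rho q)^M\le(1-\rho q)^{3M/2}$. Hence
\[
\frac{\operatorname{Var}X}{(\E X)^2}\le\frac1{\E X}+O(N^{-1})(1-\rho q)^{-M/2}=O(N^{-\eta}),
\]
and $X\to\infty$ in probability.

Fix $J$, select $J$ hidden entries, and reveal everything else. W.h.p., the columns of $U$ remain nonzero and pairwise nonproportional after the rows of these entries are deleted. Different values of the $J$ entries then give different dictionaries, even up to order and scale. The success probability is at most $\pi_0^J+o(1)$, and $J$ is arbitrary.

If $\rho=1$, then $N(1-q)^M\to\infty$, so w.h.p.\ some row $i$ has no clean entry. Given the data, the patterns and $V$, this row of $U$ retains its prior law. By the central limit theorem, $z_{i1}$ then lies in any prescribed interval of length $2$ with probability $o(1)$.
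\end{proof}

\section{Comparison with polynomial estimators}
Low-degree polynomials are a standard proxy for spectral and message-passing methods \cite{schramm}. Since a binary $U$ is identifiable only up to signed permutations of its columns, we test them on the invariant
\[
\xi=\frac1{\sqrt r}\sum_{k=1}^ru_{1k}u_{2k}u_{3k}u_{4k},\qquad\E\xi=0,\quad\E\xi^2=1.
\]

\begin{theorem}\label{thm:ld}
Let $U$ be uniform on $\{\pm1\}^{N\times r}$ with $N\ge4$, and let $V$ be an independent Bernoulli--Gaussian matrix of density $\rho\in(0,1]$. There are $c,C>0$, depending only on $\rho$, such that every polynomial $f$ of degree
\[
D\le\frac{c\,r^2}{\max\{N+M,r\}}
\]
satisfies $\E(\xi-f(Z))^2\ge1-C/r$.
\end{theorem}

For $M=O(N)$ in the setting of Theorem~\ref{thm:main}(b), polynomials of degree proportional to $N$ thus do asymptotically no better than the estimate $0$, while Algorithm~\ref{alg} finds $\xi$ exactly. The proof constructs a dual certificate, in the spirit of \cite{schramm,sohn}. Its coefficients come from an expansion in pair correlations, of the kind used for the inverse Ising problem \cite{sessak}. Throughout this section, constants depend only on $\rho$.

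\subsection{The certificate}
Put $n=N+M$, and stack $U$ on top of $V/\sqrt\rho$. The columns $x^{(1)},\dots,x^{(r)}$ are i.i.d.\ copies of a vector $x\in\R^n$ with independent, symmetric, unit-variance coordinates. An \emph{edge} is a pair $\{i,j\}$ of distinct sites, or a loop at a site $i>N$. Define
\[
\phi_{ij}(x)=x_ix_j\quad(i\ne j),\qquad\phi_{ii}(x)=\frac{x_i^2-1}{\sqrt{3/\rho-1}}.
\]
These functions are centered and orthonormal. For small couplings $J=(J_e)$, set
\[
\langle F\rangle_J=\frac{\E[F(x)e^{J\cdot\phi(x)}]}{\E[e^{J\cdot\phi(x)}]},\qquad m_e(J)=\langle\phi_e\rangle_J.
\]
Since $m(J)=J+O(|J|^2)$, we can use $m$ as a local coordinate and write
\begin{equation}\label{eq:psi}
\langle x_1x_2x_3x_4\rangle_J=\Psi(m(J)),\qquad\Psi(m)=\sum_G\psi_Gm^G.
\end{equation}
Here $G=(G_e)$ ranges over multigraphs. We write $|G|=\sum_eG_e$, $G!=\prod_eG_e!$ and $m^G=\prod_em_e^{G_e}$. The degree $d_i$ of a site counts loops twice.

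If $G$ has edges $e_1,\dots,e_E$, listed with multiplicity, and $E\le r$, define
\[
g_G=\frac1{(r)_E}\sum_{k_1,\dots,k_E\ \mathrm{distinct}}\ \prod_{l=1}^E\phi_{e_l}(x^{(k_l)}),
\]
where $(r)_E=r(r-1)\cdots(r-E+1)$. These variables are orthogonal, and $\E g_G^2=G!/(r)_E$. Let $\Phi=\sum_k\phi(x^{(k)})$. Independence of the columns gives
\[
\E[g_Ge^{J\cdot\Phi}]=m(J)^G\,\E e^{J\cdot\Phi},\qquad
\E[\xi e^{J\cdot\Phi}]=\sqrt r\,\Psi(m(J))\,\E e^{J\cdot\Phi}.
\]
Put $g=\sqrt r\sum_{|G|\le D}\psi_Gg_G$. Then $\E[(\xi-g)e^{J\cdot\Phi}]=O(|J|^{D+1})$, so $\xi-g$ is orthogonal to all polynomials of degree at most $D$ in $\Phi$. The entries of $Z$ are multiples of coordinates of $\Phi$. Therefore
\begin{equation}\label{eq:dual}
\E(\xi-f)^2=1-2\E[gf]+\E f^2\ge1-\E g^2,\qquad
\E g^2=r\sum_{|G|\le D}\frac{\psi_G^2\,G!}{(r)_{|G|}}.
\end{equation}

\subsection{The coefficients}
\begin{lemma}\label{lem:size}
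With the convention $0^0=1$, we have $|\psi_G|\le C^{|G|+1}\prod_id_i^{d_i/2}/G!$.
\end{lemma}

\begin{proof}
For complex $J$, let $\|J\|_*$ be the spectral norm of the symmetric matrix $(|J_{ij}|)$. Put $\Lambda=4/\rho$, and suppose that $\|J\|_*\le1/(4\Lambda)$. Up to a constant, $J\cdot\phi(x)=\sum_{e=\{i,j\}}\tilde J_ex_ix_j$ with $|\tilde J_e|\le|J_e|$. For $I\subseteq[n]$, keep only the edges inside $I$, and let $\cZ_I$ be the expectation of the exponential of this sum. Then
\[
\cZ_I=\sum_{G\ \mathrm{on}\ I}w(G),\qquad w(G)=\frac{\tilde J^G}{G!}\prod_i\E x_i^{d_i}.
\]
Define $w'$ and $\cZ'_I$ in the same way, using the couplings $|J_e|$ and independent $\mathcal N(0,\Lambda)$ coordinates. Since $\E x_i^{2l}\le\rho^{-l}(2l-1)!!$,
\begin{equation}\label{eq:weights}
|w(G)|\le4^{-|W(G)|}w'(G),
\end{equation}
where $W(G)$ is the set of nonisolated sites. Write $\sum_e|J_e|x_ix_j=\frac12x^\top Hx$, so that $\Lambda\|H\|\le1/2$. Then $\cZ'_I=\det(\mathrm{Id}-\Lambda H_I)^{-1/2}$. In particular, the series converge absolutely, and
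\begin{equation}\label{eq:ratio}
\cZ'_I/\cZ'_{I\setminus i}=\big[(\mathrm{Id}-\Lambda H_I)^{-1}\big]_{ii}^{1/2}\le\sqrt2.
\end{equation}

Following Dobrushin's inductive method \cite{dobrushin}, we show that $|\cZ_I|\ge\frac12|\cZ_{I\setminus i}|>0$ for all $i\in I$. Splitting off the component of $i$ gives
\[
\frac{\cZ_I}{\cZ_{I\setminus i}}-1=\sum_{G\ \mathrm{connected},\ i\in W(G)}w(G)\frac{\cZ_{I\setminus W(G)}}{\cZ_{I\setminus i}}.
\]
By induction on $|I|$, the last ratio has modulus at most $2^{|W(G)|-1}$. By \eqref{eq:ratio}, its primed version is at least $2^{-(|W(G)|-1)/2}$. Together with \eqref{eq:weights}, this bounds each term by its primed version. The sum thus has modulus at most $\sqrt2-1<1/2$, which closes the induction.

For a moment $\langle x_{i_1}\cdots x_{i_l}\rangle_J$, split off the components that meet the marked sites. Each removed site carries a positive power of its coordinate, and so again supplies a factor $1/4$ as in \eqref{eq:weights}. The same comparison bounds the modulus of the moment by the corresponding Gaussian moment with covariance $\Lambda(\mathrm{Id}-\Lambda H)^{-1}$. This covariance has nonnegative entries and norm at most $2\Lambda$. Consequently,
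\[
\|m(J)\|_*\le2\Lambda+1,\qquad|\langle x_1x_2x_3x_4\rangle_J|\le12\Lambda^2.
\]

Cauchy's estimates now bound the second derivative of $m$, in the norm $\|\cdot\|_*$, on the ball of half the radius. Hence $J-m(J)$ is $\frac12$-Lipschitz on a ball whose radius depends only on $\rho$. By the contraction principle, there is $\epsilon_1=\epsilon_1(\rho)>0$ such that $m$ has a holomorphic inverse on $\|m\|_*<2\epsilon_1$. On this ball, $|\Psi|\le12\Lambda^2$.

Fix $G$, and set all coordinates outside $G$ to zero. The matrix with entries $G_{ij}/\sqrt{d_id_j}$ has norm at most one, by the Schur test with the vector $(\sqrt{d_i})$. We may therefore apply Cauchy's inequality on the polydisc with radii $\epsilon_1G_{ij}/\sqrt{d_id_j}$. It gives
\[
|\psi_G|\le12\Lambda^2\epsilon_1^{-|G|}\prod_id_i^{d_i/2}\Big/\prod_eG_e^{G_e},
\]
and $G_e^{G_e}\ge G_e!$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:vanish}
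If $\psi_G\ne0$, then sites $1,\dots,4$ have odd degree, and every other nonisolated site has degree at least four.
\end{lemma}

\begin{proof}
Flipping the sign of $x_i$ in \eqref{eq:psi} shows that $d_i$ is odd exactly for $i\le4$. It remains to exclude $d_i=2$ for $i>4$.

Work near $m=0$. Multiply $m_{ij}$ by $\tau$ for $j\ne i$, and multiply $m_{ii}$, if present, by $\tau^2$. Keep the other coordinates, denoted by $m'$, fixed. The terms with $d_i=2$ form the coefficient of $\tau^2$ in $\Psi$. At $\tau=0$, uniqueness of the local inverse shows that site $i$ is decoupled. All couplings at $i$ are therefore $O(\tau)$.

Put $b=\sum_{j\ne i}J_{ij}x_j$. Through second order in these couplings, averaging over $x_i$ produces the factor $1+\frac12b^2+\frac12J_{ii}^2$. To the same order, this equals $\exp(\frac12b^2+\frac12J_{ii}^2)$. Now $b^2$ is a linear combination of a constant and the functions $\phi_e$ with $i\notin e$, because $x_j^2=1$ at the binary sites.

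Up to $O(\tau^3)$, the remaining coordinates thus have the moments of a model of the same form on $[n]\setminus\{i\}$. Its mean parameters are $m'+O(\tau^3)$. If $\Psi'$ denotes the function \eqref{eq:psi} for that model, then $\Psi=\Psi'(m')+O(\tau^3)$. The coefficient of $\tau^2$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Put $n'=\max\{n,r\}$ and take $c\le1/2$, so that $D\le r/2$. By Lemma~\ref{lem:vanish}, a contributing graph with $E$ edges has $E\ge2$, and has at most $(E-2)/2$ nonisolated sites besides $1,\dots,4$. These sites can be chosen in at most $(6en'/E)^{(E-2)/2}$ ways, and the degrees in at most $4^E$ ways.

For fixed degrees, counting pairings of half-edges gives
\[
\sum_G\frac1{G!}\le\frac{2^E(2E-1)!!}{\prod_id_i!}.
\]
We insert this and Lemma~\ref{lem:size} into \eqref{eq:dual}, and use $d^d\le e^dd!$ and $(r)_E\ge(r/2)^E$. This yields
\[
\E g^2\le r\sum_{E=2}^D\Big(\frac{C_1E}r\Big)^E\Big(\frac{6en'}E\Big)^{(E-2)/2}
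\le\frac{C_2}r\sum_{E=2}^DE^2\Big(\frac{C_2En'}{r^2}\Big)^{(E-2)/2}.
\]
For small enough $c$, the last bracket is at most $1/4$. Hence $\E g^2\le C/r$.
\end{proof}

\section{Conclusion}
With noiseless data, the product of a random finite-alphabet factor and a Bernoulli--Gaussian factor can be recovered in polynomial time as soon as the clean entries outnumber the real unknowns by a fixed ratio and there are logarithmically many columns. When $\rho<1$, the same holds for the factors themselves. For binary $U$ and $M=O(N)$, this happens in a regime where polynomials of linear degree provably fail.

Two cases are not resolved here. The first is the separation of the columns of $U$ when $V$ has no zero entries. The second is inverse-polynomial or constant noise. Our algorithm does not tolerate such noise, and Theorem~\ref{thm:ld} is evidence, but not proof, that factorization is then hard.

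\begin{thebibliography}{99}
\bibitem{parker} J. T. Parker, P. Schniter, and V. Cevher, ``Bilinear generalized approximate message passing---Part I: Derivation,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{akrout} M. Akrout, A. Housseini, F. Bellili, and A. Mezghani, ``Bilinear generalized vector approximate message passing,'' arXiv:2009.06854, 2020.
\bibitem{kabashima} Y. Kabashima, F. Krzakala, M. M\'ezard, A. Sakata, and L. Zdeborov\'a, ``Phase transitions and sample complexity in Bayes-optimal matrix factorization,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{maillard} A. Maillard, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising,'' \emph{J. Stat. Mech.}, 2022.
\bibitem{semerjian} G. Semerjian, ``Matrix denoising: Bayes-optimal estimators via low-degree polynomials,'' arXiv:2402.16719, 2024.
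\bibitem{barbier} J. Barbier, F. Camilli, J. Ko, and K. Okajima, ``On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance,'' arXiv:2411.01974, 2024.
\bibitem{slawski} M. Slawski, M. Hein, and P. Lutsik, ``Matrix factorization with binary components,'' arXiv:1401.6024, 2014.
\bibitem{kueng} R. Kueng and J. A. Tropp, ``Binary component decomposition Part II: The asymmetric case,'' preprint, 2019.
\bibitem{coron} J.-S. Coron and A. Gini, ``A polynomial-time algorithm for solving the hidden subset sum problem,'' in \emph{Proc. CRYPTO}, 2020.
\bibitem{auddy} A. Auddy and M. Yuan, ``Large dimensional independent component analysis: Statistical optimality and computational tractability,'' arXiv:2303.18156, 2023.
\bibitem{spielman} D. A. Spielman, H. Wang, and J. Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. COLT}, 2012.
\bibitem{arora} S. Arora, R. Ge, and A. Moitra, ``New algorithms for learning incoherent and overcomplete dictionaries,'' in \emph{Proc. COLT}, 2014.
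\bibitem{barak} B. Barak, J. A. Kelner, and D. Steurer, ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' in \emph{Proc. STOC}, 2015.
\bibitem{ma} T. Ma, J. Shi, and D. Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{Proc. FOCS}, 2016.
\bibitem{sun} J. Sun, Q. Qu, and J. Wright, ``Complete dictionary recovery over the sphere I and II,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{novikov} A. Novikov and S. White, ``Spectral subspace dictionary learning,'' in \emph{Proc. ALT}, 2023.
\bibitem{wu} Y. Wu and S. Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{krzakala} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol. 2, 2012.
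\bibitem{donoho} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{lll} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol. 261, 1982.
\bibitem{frieze} A. M. Frieze, ``On the Lagarias--Odlyzko algorithm for the subset sum problem,'' \emph{SIAM J. Comput.}, vol. 15, 1986.
\bibitem{gamarnik} D. Gamarnik and I. Zadik, ``High dimensional linear regression using lattice basis reduction,'' arXiv:1803.06716, 2018.
\bibitem{zadik} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' in \emph{Proc. COLT}, 2022.
\bibitem{diakonikolas} I. Diakonikolas and D. M. Kane, ``Non-Gaussian component analysis via lattice basis reduction,'' in \emph{Proc. COLT}, 2022.
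\bibitem{nguyen} P. Nguyen and J. Stern, ``The hardness of the hidden subset sum problem and its cryptographic implications,'' in \emph{Proc. CRYPTO}, 1999.
\bibitem{metzner} J. J. Metzner and E. J. Kapturowski, ``A general decoding technique applicable to replicated file disagreement location and concatenated code decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{feng} P. Feng and Y. Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. ICASSP}, 1996.
\bibitem{aharon} M. Aharon, M. Elad, and A. M. Bruckstein, ``On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them,'' \emph{Linear Algebra Appl.}, vol. 416, 2006.
\bibitem{garfinkle} C. J. Garfinkle and C. J. Hillar, ``On the uniqueness and stability of dictionaries for sparse representation of noisy signals,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
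\bibitem{zyablov} V. V. Zyablov and M. S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Peredachi Inf.}, vol. 17, no. 4, 1981.
\bibitem{schramm} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{sohn} Y. Sohn and A. S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' in \emph{Proc. STOC}, 2025.
\bibitem{sessak} V. Sessak and R. Monasson, ``Small-correlation expansions for the inverse Ising problem,'' \emph{J. Phys. A}, vol. 42, 2009.
\bibitem{dobrushin} R. L. Dobrushin, ``Estimates of semi-invariants for the Ising model at low temperatures,'' \emph{Amer. Math. Soc. Transl. Ser. 2}, vol. 177, 1996.
\end{thebibliography}
\end{document}
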